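# Search Pathology As a Function of the Shape of the Move Set in Subtraction Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nau proved that minimax search is pathological on his homogeneous game trees $G(m,n)$ when the branching factor is large: as the depth grows, the probability that all moves receive the same value tends to 1. His evaluation errors are independent from node to node. He remarked that the conclusion fails for Bachet's one-heap game, which has such a tree, if a position keeps the same error however it is reached.

We ask which subtraction games share this immunity. Let independent, identically distributed errors be attached to positions, and let the evaluation function be nonconstant and symmetrically bounded in Nau's sense. We prove that there is a number $b_0$, depending only on the error distribution, such that a subtraction game with at least $b_0$ moves is pathological if and only if the convex hull of its set of moves has no center of symmetry. The number of heaps and the sizes of the moves are unrestricted.

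We also construct a 14-heap game, with periodically prescribed outcomes and with tree exactly $G(m,n)$, on which deep search is systematically wrong. For a two-valued evaluation function with any sufficiently small positive error rate, the probability of correct decision tends to 0 at more than 99.9 percent of the positions. With errors independent from node to node, it would tend to 1.

**Categories and Subject Descriptors:** G.2.1 [**Discrete Mathematics**]: Combinatorics; G.3 [**Probability and Statistics**]; I.2.8 [**Artificial Intelligence**]: Problem Solving, Control Methods, and Search

**General Terms:** Algorithms, Theory

**Additional Key Words and Phrases:** Minimax, pathology, subtraction games, transpositions

## 1. *Introduction*

A program that cannot search to the end of a game stops at some depth, estimates the positions it finds there, and backs the estimates up by minimaxing. Nau [8] showed that greater depth can destroy the value of this procedure. He studied the tree $G(m,n)$, in which every node has $m+n$ children and a player who can win has exactly $m$ winning moves. For a fixed symmetrically bounded error distribution and all but finitely many $(m,n)$, deep search rates all moves alike with probability tending to 1. The player is then reduced to guessing.

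Real games contain *transpositions*, that is, different sequences of moves leading to the same position. An evaluation function repeats its error on every copy of a position. Nau [8, Sec. 7.4.3] reported that this changes the outcome for Bachet's game, in which a move takes between 1 and $b$ tokens from a heap. Its tree is $G(1,b-1)$, yet its decision quality does not depend on the depth. In [9] he removed pathology from another family of games by introducing transpositions. Similarity between nearby positions has since become a standard explanation for the absence of pathology [10].

Little has been proved about transpositions. The closest work we know is by Cardona-Tobón, Sturm, and Swart [4], who study games with two moves per player and independent random winners at the leaves. They prove a sharp threshold when one player's moves commute. When both players' moves commute, they determine the limiting winner for leaf probabilities below $1/64$ or above $15/16$.

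This paper asks what protects Bachet's game, and which of its relatives are protected too. We consider all *subtraction games*, in which a move removes one of finitely many vectors from a collection of heaps. Nau's error model is retained, except that errors belong to positions. Our main result is that, *once the number of moves exceeds a bound depending only on the error distribution, the game is pathological exactly when the convex hull of its moves has no center of symmetry.*

With one heap the hull is an interval, so there is no pathology. Now let a move take up to $R$ tokens from each of two heaps, and at least one token in all. This game has the same tree as Bachet's game with $b=(R+1)^2-1$, and it too is full of transpositions. But its hull is a square with one corner cut off, so it is pathological when $R$ is large.

Convex hulls enter through Toom's theory of monotone cellular automata [12, 14], which has been applied to random initial states in [4, 7]. For a fixed asymmetric game, that theory shows that sufficiently rare exceptional values die out. Its bounds on how rare they must be depend on the geometry of the moves, and they deteriorate as the hull approaches a symmetric one. Our theorem needs a bound in terms of the number of moves alone. We obtain one from the fact that each player can imitate the other. It follows that exceptional values at $a$ positions disappear within $a^4b^2$ rounds, where $b$ is the number of moves, however slight the asymmetry.

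Our second result concerns accurate two-valued evaluation functions. We show that transpositions alone can turn a tree $G(m,n)$ on which deep search becomes perfect into a game in which, at nearly all positions, it chooses a losing move with probability tending to 1.

The model is set up in Section 2, and the symmetry condition in Section 3. Section 4 collects combinatorial facts, from which the main result is derived in Section 5. The second result is proved in Section 6. Section 7 discusses the scope of both, and a glossary follows.

## 2. *A Mathematical Model*

2.1. GAMES. Let $S\subset\mathbb Z^k$ be a set of $b\ge2$ *moves*. A position $x\in\mathbb Z^k$ records how many tokens have been removed from each of $k$ heaps, and its children are the points of $x+S$. Moves may have negative coordinates. We write $A\pm B=\{x\pm y: x\in A,\ y\in B\}$, and $jS=S+\cdots+S$ with $j$ summands. Put
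$$V(j)=|jS|\le (j+1)^b. \tag{2.1}$$

As in [8], the game is infinite and comes with a *labeling*. This is a set $P$ of positions, regarded as lost for the player to move, such that $x\in P$ if and only if $x$ has no child in $P$. A move is *correct* if it leads into $P$. A position is *critical* if it has both correct and incorrect moves. If every position outside $P$ has exactly $m<b$ correct moves, the game tree is $G(m,b-m)$. Finite games are obtained by truncating and scoring terminal positions according to $P$.

The estimates of Sections 4 and 5 hold uniformly over all sets $P$. They therefore also apply to ordinary finite heaps, under any winning convention, provided all moves remain legal throughout the search.

2.2. EVALUATION FUNCTIONS. Values lie in $\{0,\dots,r\}$ and are stated from the viewpoint of the player to move. Let the errors $\operatorname{err}(x)$, $x\in\mathbb Z^k$, be independent and identically distributed, and let
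$$e(x)=\begin{cases}\operatorname{err}(x)&\text{if }x\in P,\\ r-\operatorname{err}(x)&\text{otherwise.}\end{cases}$$

We assume throughout that $e$ is nonconstant and *symmetrically bounded*: the least and greatest possible errors are $h$ and $r-h$, where $h<r-h$. Let $\eta>0$ be the smaller of their two probabilities. Every position then receives each of the extreme values $h$ and $r-h$ with probability at least $\eta$.

2.3. CHOOSING A MOVE. The minimax values are
$$e_0(x)=e(x),\qquad e_{d+1}(x)=r-\min_{s\in S}e_d(x+s). \tag{2.2}$$
Thus $e_d(x)$ is the value of the game that starts at $x$, lasts $d$ moves, and is scored by $e$. It depends only on the errors in $x+dS$.

A depth $d$ search at $x$ chooses uniformly among the moves $s$ that minimize $e_{d-1}(x+s)$. Let $D(x,d)$ be the probability that its choice is correct, and let $T(x,d)$ be the probability that all $b$ moves are tied. We call the game *pathological* if $T(x,d)\to1$ as $d\to\infty$ for every $x$. This is the behavior established for $G(m,n)$ in [8]. It forces $D(x,d)$ to converge to the success rate of a blind guess.

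## 3. *"Balanced" Games*

3.1. THE BASIC DEFINITION.

*Definition* 3.1. Let $K$ be the convex hull of $S$. The set $S$ is *balanced* if $K=c-K$ for some vector $c$.

Every one-heap move set is balanced. The set $\{0,\dots,R\}^2\setminus\{(0,0)\}$ from Section 1 is not. With $P=(R+1)\mathbb Z^2$, that game has exactly one correct move at each position outside $P$, so its tree is $G(1,b-1)$.

3.2. EXCEPTIONAL VALUES. For $A\subseteq\mathbb Z^k$, let
$$\Phi A=\{x:\text{ for every }s\in S\text{ there is an }s'\in S\text{ with }x+s+s'\in A\}. \tag{3.1}$$
The operator $\Phi$ preserves inclusion, commutes with translations, and fixes the empty set. Whether $x\in\Phi^tA$ depends only on $A\cap(x+2tS)$.

Define
$$Y_t=\{x:e_{2t+1}(x)<r-h\},\qquad p_t=\sup_x\Pr[x\in Y_t].$$
From eq. (2.2), $Y_{t+1}=\Phi Y_t$. Also, $x\in Y_0$ exactly when no child of $x$ is evaluated as $h$. Hence, for finite $A$,
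$$\Pr[A\subseteq Y_0]\le(1-\eta)^{|A+S|}. \tag{3.2}$$

If $x\notin Y_t$, then $e_{2t+1}(x)=r-h$. If $x$ has no child in $Y_t$, then $e_{2t+2}(x)=h$. Therefore, for $d\ge2$,
$$1-T(x,d)\le b^2p_t,\qquad\text{where } t=\lfloor d/2\rfloor-1. \tag{3.3}$$

## 4. *Preliminary Theorems*

This section involves no probability. The first theorem uses the old trick of playing on two boards and copying the moves from each to the other.

THEOREM 4.1. *Let $A$ be finite, and let $s_0\in S$. For every $t\ge0$,*
$$\Phi^tA-\Phi^tA\subseteq A-A+S-s_0.$$
*In particular, $|\Phi^tA|\le|A|^2b$.*

PROOF. Let $x,x'\in\Phi^tA$. By eq. (3.1), we can choose $s_1,s_2,\dots,s_{2t}\in S$, in that order, so that for $j=1,\dots,t$,
$$x+s_0+\cdots+s_{2j-1}\in\Phi^{t-j}A\quad\text{and}\quad x'+s_1+\cdots+s_{2j}\in\Phi^{t-j}A.$$
Here $s_{2j-1}$ is the reply to $s_{2j-2}$ on the first board, and $s_{2j}$ is the reply to $s_{2j-1}$ on the second. Subtracting the two final positions gives $x-x'+s_0-s_{2t}\in A-A$. □

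The decreasing quantity $w$ in the next proof comes from Toom's theory [14]; see [12, Sec. 1.3]. Theorem 4.1 allows us to ignore how fast it decreases.

THEOREM 4.2. *If $S$ is unbalanced, $A$ is finite, and $\Phi^tA\ne\varnothing$, then $t<|A|^4b^2$.*

PROOF. For $u\in\mathbb R^k$, put
$$g(u)=\max_{s\in S}u\cdot s+\min_{s\in S}u\cdot s.$$
This is the support function of $K$ minus that of $-K$, so $g$ is linear if and only if $S$ is balanced. Since $g(\lambda u)=\lambda g(u)$ for all real $\lambda$, it follows that $g$ is not additive. After changing signs if necessary, we obtain vectors with
$$u_1+u_2+u_3=0,\qquad g(u_1)+g(u_2)+g(u_3)>0. \tag{4.1}$$

For finite nonempty $B$, let $w(B)=\sum_i\max_{x\in B}u_i\cdot x$. Given $x\in\Phi B$, apply eq. (3.1) to a move $s$ maximizing $u_i\cdot s$. This yields $y\in B$ with $u_i\cdot y\ge u_i\cdot x+g(u_i)$. Thus $w(\Phi B)<w(B)$ whenever $\Phi B$ is nonempty, and the $t+1$ numbers $w(A),\dots,w(\Phi^tA)$ are distinct.

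On the other hand, if $x_i\in B$ attains the $i$th maximum, then
$$w(B)=u_1\cdot(x_1-x_3)+u_2\cdot(x_2-x_3).$$
For $B=\Phi^jA$, Theorem 4.1 puts both differences in a set of size at most $|A|^2b$ that does not depend on $j$. Hence $t+1\le(|A|^2b)^2$. □

Say that finite sets $A$ and $A'$ *interact* if $\Phi^jA-\Phi^jA'$ meets $2S-2S$ for some $j\ge0$. Define *clusters* recursively: a single point is a cluster, and so is the union of two disjoint clusters that interact. Extracting a cluster of intermediate size, as we do next, is a device of Aizenman and Lebowitz [1].

THEOREM 4.3. *Let $S$ be unbalanced, and let $a$ be a positive integer.*

(1) *If $A$ is finite and $\Phi^tA\neq\varnothing$ for some $t\ge a^4b^2$, then $A$ contains a cluster with more than $a$ and at most $2a$ points.*

(2) *Up to translation, there are at most $(ab)^{9(a-1)}$ clusters with $a$ points.*

PROOF. (1) Partition $A$ into single points, and merge two interacting parts for as long as possible. Let $A_1,A_2,\dots$ be the final parts. No two of them interact, so for each $j$ a set $x+2S$ meets at most one of the sets $\Phi^jA_i$. By induction on $j$, it follows that $\Phi^jA=\bigcup_i\Phi^jA_i$.

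Hence some $\Phi^tA_i$ is nonempty, and $|A_i|>a$ by Theorem 4.2. The first part to exceed $a$ points during the merging has at most $2a$ points.

(2) We use induction on $a$, the case $a=1$ being clear. Fix a representative of each translation class of smaller clusters. A cluster with $a\ge2$ points is a translate of $A\cup(A'+z)$, where $A$ and $A'$ are representatives, $|A|+|A'|=a$, and
$$z\in\Phi^jA-\Phi^jA'+2S-2S\quad\text{for some }j.$$
By Theorems 4.1 and 4.2, there are at most $a^4b^2\cdot(a^2b)^2\cdot b^4=(ab)^8$ such $z$. By induction, there are at most $a(ab)^{9(a-2)}$ pairs $(A,A')$. □

We also need to know that either few positions are reachable, or sets of moderate size have many children. We use Plünnecke's inequality (see [11]): if $A$ and $S$ are finite nonempty subsets of an abelian group and $|A+S|\le\lambda|A|$, then $|jS|\le\lambda^j|A|$ for all $j\ge1$.

THEOREM 4.4. *If $b$ exceeds an absolute constant, then at least one of the following holds:*

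(1) *$V(j)\le(2j+1)^{b^{0.9}}$ for all $j$.*

(2) *$|A+S|\ge b^{1/3}|A|$ whenever $1\le|A|\le2b^{10}$.*

PROOF. Let $X$ be a maximal subset of $S$ whose subsets have distinct sums. By maximality, every move is a combination of members of $X$ with coefficients in $\{-1,0,1\}$. Thus $V(j)\le(2j+1)^{|X|}$, which gives (1) if $|X|\le b^{0.9}$.

Otherwise, $V(20)\ge\binom{|X|}{20}\ge(b^{0.9}/20)^{20}$. Plünnecke's inequality then gives, for large $b$,
$$\frac{|A+S|}{|A|}\ge\frac{b^{0.9}}{20\,(2b^{10})^{1/20}}\ge b^{1/3}.\qquad\square$$

## 5. *The Central Results*

We begin with an inequality that passes from one search depth to a greater one.

THEOREM 5.1. *Let $S$ be unbalanced, $t\ge0$, and $\tau\ge1$. If $V(2\tau)\,p_t\le1/3$, then*
$$p_{t+\tau}\le\exp\left(-\frac{\tau^{1/4}}{b^{1/2}\,V(2t+1)^2}\right).$$

PROOF. Suppose $x\in Y_{t+\tau}$, and let $B=Y_t\cap(x+2\tau S)$. Then $x\in\Phi^\tau B$, so $|B|>\tau^{1/4}b^{-1/2}$ by Theorem 4.2.

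The event $y\in Y_t$ depends on the errors in $y+(2t+1)S$. This set meets $y'+(2t+1)S$ for at most $V(2t+1)^2$ points $y'$, counting $y$ itself. Choosing greedily, we find
$$N=\left\lceil\tau^{1/4}b^{-1/2}V(2t+1)^{-2}\right\rceil$$
points of $B$ for which these sets are pairwise disjoint. Any fixed $N$ points with this disjointness property all lie in $Y_t$ with probability at most $p_t^N$. There are at most $V(2\tau)^N$ choices of the points, so $p_{t+\tau}\le3^{-N}$. □

THEOREM 5.2. *There is a number $b_0$, depending only on $\eta$, such that for every unbalanced $S$ with $b\ge b_0$,*
$$p_t\le\exp(-b^7)\quad\text{for }t\ge b^{42},\qquad\text{and}\qquad p_t\le\exp(-t^{1/10})\quad\text{for }t\ge b^{1260b}.$$

PROOF. Throughout, $b$ is taken large in terms of $\eta$ alone. Put $t_0=b^{42}$. We first show that
$$p_{t_0}\le\exp(-b^8). \tag{5.1}$$

Suppose alternative (1) of Theorem 4.4 holds. From eq. (3.2),
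$$V(2t_0)\,p_0\le(4t_0+1)^{b^{0.9}}(1-\eta)^b\le1/3.$$
Since $V(1)=b$, Theorem 5.1 with $t=0$ and $\tau=t_0$ gives (5.1).

Suppose instead that alternative (2) holds. If $x\in Y_{t_0}$, then by Theorem 4.3(1), the set $Y_0\cap(x+2t_0S)$ contains a cluster whose size $a$ satisfies $b^{10}<a\le2b^{10}$. By Theorem 4.3(2), at most $V(2t_0)(2b^{11})^{9a}$ clusters of that size lie in $x+2t_0S$. By eq. (3.2), each is contained in $Y_0$ with probability at most $(1-\eta)^{ab^{1/3}}$. Since $(2b^{11})^9(1-\eta)^{b^{1/3}}\le1/3$, we get
$$p_{t_0}\le(2t_0+1)^b\sum_{a>b^{10}}3^{-a}\le\exp(-b^8).$$
This proves (5.1).

Call an integer $t\ge t_0$ *good* if $p_t\le\exp(-t^{1/10})$. By (5.1), $t_0$ is good. We claim that if $t$ is good, then so is every $t'$ with
$$t^{30b}\le t'\le t^{900b^2}.$$
Let $\tau=t'-t\ge t'/2$. From eq. (2.1) and the inequality $b^3\le t^{1/14}$,
$$V(2\tau)\,p_t\le\exp\left(1000\,b^3\ln t-t^{1/10}\right)\le1/3.$$
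Moreover, $V(2t+1)^2\le t^{3b}\le(t')^{1/10}$ and $b^{1/2}\le(t')^{1/100}$. Theorem 5.1 therefore gives
$$-\ln p_{t'}\ge(t'/2)^{1/4}(t')^{-0.11}\ge(t')^{1/10},$$
as claimed.

Define $t_{i+1}=t_i^{30b}$. By induction, every integer in $[t_{i+1},t_{i+2}]$ is good, for each $i\ge0$. Since $t_1=b^{1260b}$, this proves the second assertion, and also the first for $t\ge t_1$.

Finally, let $t_0\le t\le t_1$. If $x\in Y_t$, then $x+2(t-t_0)S$ meets $Y_{t_0}$. Hence $p_t\le(2t_1+1)^b\exp(-b^8)\le\exp(-b^7)$. □

In a balanced game, a bounded number of evaluations can control the decision at any depth. The strategy used to show this is a one-sided form of the rounding procedures known from balancing games [2] and the chairman assignment problem [13].

THEOREM 5.3. *Let $S$ be balanced. There is a $\delta>0$, depending only on $S$ and $\eta$, such that for all $x$ and all $d\ge1$,*
$$\delta\le T(x,d)\le1-\delta.$$
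*If $x$ is critical, then also $\delta/b\le D(x,d)\le1-\delta/b$.*

PROOF. Let $K=c-K$. Choose a vertex $v_0$ of $K$ and a vector $u$ such that $v_0$ is the unique maximizer of $u\cdot s$ on $K$. Then $c-v_0$ is the unique minimizer. All vertices of $K$ belong to $S$.

We first describe a *holding strategy* for a player who answers each move $s$ with a move $s'$. Let $\Delta$ be the sum of $s+s'-c$ over the exchanges so far. The player keeps a weight $w_v\ge0$, initially zero, for each vertex $v\ne v_0$, in such a way that
$$\Delta=\sum_{v\ne v_0}w_v(v_0-v). \tag{5.2}$$
On seeing $s$, she writes $c-s$ as a convex combination $\sum_v\lambda_vv$ of vertices and adds $\lambda_v$ to each $w_v$. If some $w_v$ is now at least 1, she replies $v$ and subtracts 1 from $w_v$. Otherwise she replies $v_0$.

This preserves eq. (5.2), because $s+v_0-c=\sum_v\lambda_v(v_0-v)$. In the first case the exchange does not increase the total weight, and in the second it leaves the total below $b$. Thus at all times
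$$|\Delta|\le b\operatorname{diam}S\qquad\text{and}\qquad u\cdot\Delta\ge0.$$

Now consider the $d$-move game from $x$, and call the first player Max. Let $z$ be the final position when Max always plays $v_0$ and Min always plays $c-v_0$. Let $B$ be the set of positions within distance $(b+2)\operatorname{diam}S$ of $z$, and let $\delta=\eta^{|B|}$. With probability at least $\delta$, every $y\in B$ with $u\cdot y\ge u\cdot z$ gets the extreme value favoring Max, and every other $y\in B$ gets the extreme value favoring Min. Assume that this happens.

Suppose Max opens with $v_0$ and then uses the holding strategy. The final position is $z+\Delta$, plus a term $s-(c-v_0)$ if Min's last move $s$ is unanswered. It lies in the part of $B$ favoring Max.

Suppose Max opens with $s\ne v_0$. If $d>1$, let Min reply $c-v_0$ and then use the holding strategy for the vector $-u$ and the vertex $c-v_0$. The final position is $z+(s-v_0)+\Delta$ with $u\cdot\Delta\le0$, plus a term $s'-v_0$ if a later move $s'$ of Max is unanswered. It lies in the part of $B$ favoring Min. So $v_0$ is the unique best move, and $T(x,d)\le1-\delta$.

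With probability at least $\delta$, all of $B$ instead gets the extreme value favoring Max. Max can end the play in $B$ after any opening, so all moves are then tied. Hence $T(x,d)\ge\delta$. Each move is therefore chosen with probability at least $\delta/b$, which gives the bounds on $D$. □

Theorems 5.2 and 5.3, together with eq. (3.3), answer our question.

COROLLARY 5.3.1. *For every nonconstant symmetrically bounded evaluation function, there is a $b_0$, depending only on its error distribution, such that a subtraction game with at least $b_0$ moves is pathological if and only if the convex hull of its moves has no center of symmetry. This holds for every number of heaps and every labeling.*

## 6. *Accurate Evaluation Functions*

We now fix the game and make the errors rare. In this section $r=1$, and each position is misjudged with probability $\varepsilon\in(0,1/2]$. Let $L_d=\{x:e_d(x)=0\}$ be the set of positions judged lost at depth $d$. Thus $x\in L_{d+1}$ exactly when $x$ has no child in $L_d$.

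For comparison, consider $G(m,n)$ with $m\ge2$ and errors independent from node to node. Let $\alpha_d$ and $\beta_d$ be the probabilities of misjudging a won node and a lost node at depth $d$. Then $\alpha_{d+1}\le\beta_d^m$ and $\beta_{d+1}\le b\alpha_d$, where $b=m+n$. Both tend to 0 if $\varepsilon<b^{-2}$, so the probability of correct decision tends to 1.

6.1. DEFENSIBLE SETS. Call $Q\subseteq\mathbb Z^k$ *defensible* if there are vectors $u_1,u_2,u_3$ with sum zero, and numbers $\gamma_1,\gamma_2,\gamma_3$ with positive sum, having the following property. For all $x\in Q$, $s\in S$, and $i\in\{1,2,3\}$, some $s'\in S$ satisfies
$$x+s+s'\in Q\qquad\text{and}\qquad u_i\cdot(s+s')\ge\gamma_i.$$
Put $q_d=\sup_{x\in Q}\Pr[x\notin L_d]$. The next theorem is a standard kind of multiscale stability estimate; compare [3, 14].

THEOREM 6.1. *Let $Q$ be defensible.*

(1) *There is a $C$, independent of $\varepsilon$, such that if $q_d\le(C(d+1))^{-2k}$ for some $d$, then $q_{d+2j}$ tends to 0 faster than every power of $1/j$.*

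(2) *If $Q\subseteq P$, then the least number of errors that can put a point of $Q$ outside $L_d$ tends to infinity with $d$.*

PROOF. If $x\in Q\setminus L_{d+2}$, then some $x+s$ lies in $L_{d+1}$, and so has no child in $L_d$. For each $i$, we thus obtain $y\in(Q\setminus L_d)\cap(x+2S)$ with $u_i\cdot(y-x)\ge\gamma_i$.

Let $d'=d+2\tau$ and $x\in Q\setminus L_{d'}$. Iterating gives $y_1,y_2,y_3\in(Q\setminus L_d)\cap(x+2\tau S)$ with
$$u_1\cdot(y_1-y_3)+u_2\cdot(y_2-y_3)\ge\tau(\gamma_1+\gamma_2+\gamma_3).$$
Hence there is an odd integer $\Lambda\ge3$ such that two of the sets $y_i+dS$ are disjoint whenever $d'+1\ge\Lambda(d+1)$. For such $d'$, the least number of errors is at least twice what it is for $d$. That number is positive if $Q\subseteq P$, which proves (2).

For the same $d'$, independence gives
$$q_{d'}\le(C_0(d'+1))^{2k}q_d^2, \tag{6.1}$$
with a constant $C_0\ge1$. Define $d_j+1=\Lambda^j(d+1)$ and $a_j=(C_0\Lambda^2(d_j+1))^{2k}q_{d_j}$. Then $a_{j+1}\le a_j^2$. With $C=2C_0\Lambda^2$, the hypothesis of (1) gives $a_0\le1/2$, so $q_{d_j}\le2^{-2^j}$. Applying eq. (6.1) from $d_j$ to the depths of the same parity between $d_{j+1}$ and $d_{j+2}$ completes the proof. □

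For example, let
$$F=\{(0,0),(1,0),(0,1)\},\qquad S=\{1,\dots,R\}\times F,\qquad P=(R+1)\mathbb Z\times\mathbb Z^2,$$
where $R\ge2$. A player returning to $P$ may choose any $f\in F$. So $P$ is defensible, using the forms $f_1$, $f_2$, $-f_1-f_2$ and the numbers $1,1,-1$. Since $q_0=\varepsilon$ and $q_1\le b\varepsilon$, Theorem 6.1 shows that $D(x,d)\to1$ at critical positions when $\varepsilon$ is small enough. These games are unbalanced and have arbitrarily many moves. Thus $b_0$ in Corollary 5.3.1 must depend on the error distribution.

6.2. THE TYPES OF THE MOVES. We now build a game in which deep search settles on a false labeling. We specify the moves modulo 7 first, and choose their lengths afterward.

Split the standard basis of $\mathbb Z^{14}$ into blocks $I_0,I_1,J_0,J_1$ of sizes $3,4,3,4$, and let $I=I_0\cup I_1$. Let $W$ be the space $\mathbb F_7^I$ modulo the all-ones vector. We shall use the fact that two vectors of $\mathbb F_7^I$ are equal if they agree in $W$ and have a common zero coordinate.

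A *folding* is a homomorphism $\sigma:\mathbb Z^{14}\to W$ that sends each $i\in I$ to $i$ and maps $J_\ell$ bijectively onto $I_\ell$, for $\ell=0,1$. Two vectors have the same *type* if they have the same image under every folding. The type of a vector depends only on its residue modulo 7. The types form a finite group $H$, with $|H|\ge|W|=7^6$.

The 14 basis vectors have distinct types. Let $P_\ell$ be the set of positions having the type of a member of $I_\ell$, and define $Q_\ell$ likewise from $J_\ell$. Call all other positions *ordinary*.

Each bijection $\pi:I\to\mathbb F_7$ extends to a linear form on $W$, since its values sum to zero. For a type $a\ne0$, let $\mu(a)$ be the number of pairs $(\sigma,\pi)$ with $\pi(\sigma a)=0$. Put $\mu(0)=0$.

Call an element of $W$ *thin* if it equals $\lambda(i-i')$ for some $\lambda\in\mathbb F_7$ and $i,i'\in I$. Gács, Héger, Nagy, and Pálvölgyi [5] proved that, for $p$ prime, a list of $p$ elements of $\mathbb F_p$ can be ordered as $a_1,\dots,a_p$ with $\sum_j ja_j=0$, unless it has the form $a,\dots,a,a+\lambda,a-\lambda$ with $\lambda\neq0$. Hence every element of $W$ that is not thin is annihilated by some $\pi$.

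THEOREM 6.2. *Suppose $S$ has exactly $45\mu(a)$ moves of each type $a$.*

(1) *The set $P=P_0\cup P_1$ is a labeling, and the game tree is $G(m,n)$ with $m=45\cdot3!\,4!\,7!$ and $n\ge1$.*

(2) *Moves between nonordinary positions go from $P_\ell$ to $Q_\ell$ or from $Q_\ell$ to $P_\ell$, for $\ell=0,1$. Every nonordinary position has such a move. No type occurs in two of these four kinds of move.*

(3) *Every ordinary position has a move into $P_1$ and a move into $Q_0$ whose types are of none of these four kinds.*

PROOF. Let $v$ and $v'$ be distinct basis vectors. Then $\mu(v-v')>0$ exactly when some folding identifies them, that is, when one lies in $I_\ell$ and the other in $J_\ell$. This proves the first two statements of (2), and it shows that no move joins two points of $P$.

The images under foldings distinguish the types with $\ell=0$ from those with $\ell=1$. To distinguish $i-j$ from $j'-i'$, where $i,i'\in I_\ell$ and $j,j'\in J_\ell$, use a folding with $\sigma j\notin\{i,i'\}$. This completes (2).

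Let $x\notin P$. For each pair $(\sigma,\pi)$, exactly one $i\in I$ satisfies $\pi(i)=\pi(\sigma x)$. So the number of correct moves at $x$ is $45\sum_{i\in I}\mu(i-x)=m$. Each $\pi\sigma$ maps $H$ onto $\mathbb F_7$, whence $b=m(|H|/7-1)>m$. This proves (1).

For (3), let $x$ be ordinary. We first show that $\sigma x\notin I$ for some folding $\sigma$. Suppose not. If the coordinates of $x$ are constant modulo 7 on each $J_\ell$, then $\sigma x$ is independent of $\sigma$, and so $x\in P$. Otherwise $x_j\not\equiv x_{j'}$ for some $j,j'$ in the same block $J_\ell$. If $\sigma'$ is obtained from $\sigma$ by exchanging the images of $j$ and $j'$, then
$$\sigma x-\sigma'x=(x_j-x_{j'})(\sigma j-\sigma j').$$
The left side is a difference of two members of $I$, so $x_j-x_{j'}\equiv\pm1$. We may assume that the sign is positive. Then $\sigma x=\sigma j$ for every $\sigma$, so $x\in Q_\ell$. Both cases contradict the choice of $x$.

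Fix $\sigma$ with $\sigma x\notin I$. We claim that $i-\sigma x$ is thin for at most two $i\in I$. Each such $i$ gives a representative $i+\lambda(i'-i'')$ of $\sigma x$, which has coordinate sum 1 and at most three nonzero coordinates. Any two such representatives have a common zero coordinate, so they are all the same vector $z$. Since $z\notin I$, it has two or three nonzero coordinates, while each $z-i$ has at most two. In the first case, $i$ must lie in the support of $z$. In the second, $z_i$ must equal 1, and this cannot hold for three $i$ because the coordinate sum is 1. The claim follows.

Thus each block $I_\ell$ contains an $i$ for which $i-\sigma x$ is not thin. Let $v$ be either $i$ or the member of $J_\ell$ that $\sigma$ sends to $i$. By [5], $\mu(v-x)>0$. The type of $v-x$ is of none of the four kinds, because those have thin images. □

6.3. THE LENGTHS OF THE MOVES. Let $U$ consist of the 14 basis vectors and the negative of their sum. Its hull is a simplex, which is unbalanced and has the origin in its interior. Regard the set $F$ of Section 6.1 as lying in the first two coordinates of $\mathbb Z^{14}$.

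For each type $a$, fix a set $B_a$ of vectors of type $a$, of the size given in Table I. Let $\rho$ bound the lengths of all these vectors. The table defines $S$, with $\beta$, $v$, and $f$ ranging over $B_a$, $U$, and $F$.

TABLE I. THE MOVES OF TYPE $a$

| Kind of $a$ | Size of $B_a$ | Moves |
|---|---|---|
| From $Q_0$ to $P_0$ | $45\mu(a)$ | $N\beta$ |
| From $Q_1$ to $P_1$ | $15\mu(a)$ | $N\beta+7f$ |
| Any other | $\mu(a)$ | $N(\beta+Mv)+7f$ |

Here $M>2\rho$ and $N\ge8$ are integers with $M\equiv0$ and $N\equiv1\pmod 7$. There are then $45\mu(a)$ distinct moves of type $a$, so Theorem 6.2 applies. Adding one vector of $7\mathbb Z^{14}$ to every move would make all coordinates positive without changing any probability below.

We choose $M$, and then $N$, to secure three properties.

*(a) The set $Q_0$ is defensible.* Every move is within $N(\rho+1)$ of $NMv$ for some $v\in U\cup\{0\}$. By Theorem 6.2, any move out of $Q_0$ can be answered by a move back into $Q_0$ from the last row of the table, with $v$ chosen freely. Take $g$ and $u_i$ as in eq. (4.1) for the set $U$. The reply can achieve
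$$u_i\cdot(s+s')\ge N\bigl(Mg(u_i)-2(\rho+1)|u_i|\bigr).$$
For large $M$, these three bounds have positive sum, whatever $N$ is.

*(b) The player to move at $x\in P_\ell$ can steer.* Call this player the *attacker*. There is a constant $R$, independent of $N$, with the following property. For any depth $d$ and any target $z$ with $|z-x|\le Nd/4$, the attacker has a strategy that moves only into $Q_\ell$, always with $f=0$, such that every position reached after at least $d/2$ moves is within $RN$ of $z$. This holds for as long as the opponent keeps returning to $P_\ell$.

To see this, let $y\in P_\ell$ be the current position, and let the attacker choose $v\in U$ to maximize $v\cdot(z-y)$. The maximum is at least a fixed positive multiple of $|z-y|$. For large $M$, the displacement $\Delta$ over the two moves therefore satisfies $\Delta\cdot(z-y)\ge2N|z-y|$. Fix $M$ large enough for this and for (a).

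Single moves and the displacements $\Delta$ have length at most $C_1N$, where $C_1\ge1$ is independent of $N$. If $|z-y|\ge C_1^2N$, expanding $|z-y-\Delta|^2$ shows that the distance to $z$ falls by at least $N$. Otherwise the new distance is at most $(C_1^2+C_1)N$. Thus $R=(C_1+1)^2$ suffices.

Let $\nu$ be the number of points of $\mathbb Z^{14}$ of length at most $R$, and let $\nu'=58(\nu+1)$.

*(c) The set $P_1$ is hard to disturb.* We can choose $d_0\ge1$ and $N$ so that
$$\Pr[x\notin L_d]=O(d^{14}\varepsilon^{\nu'})\qquad\text{for all }x\in P_1,\ d\ge d_0, \tag{6.2}$$
with a constant independent of $x$, $d$, and $\varepsilon$.

Consider the auxiliary game on $\mathbb Z^{14}\times\mathbb Z^2$ whose moves, row by row, are $(\beta,0)$, $(\beta,f)$, and $(\beta+Mv,f)$. It has the labeling $P\times\mathbb Z^2$ and does not depend on $N$. By Theorem 6.2, every move out of $P_1\times\mathbb Z^2$ can be answered by a move back with $f$ chosen freely. So this set is defensible, as in the example of Section 6.1. By Theorem 6.1(2), there is a $d_0$ such that misjudging one of its points at depth $d_0$ or $d_0+1$ takes at least $\nu'$ errors.

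Fix $N>7(d_0+1)$. The map $(x+y,f)\mapsto x+Ny+7f$ carries the auxiliary search from $(x,0)$ to the real search from $x$. It preserves types and is injective on each level up to $d_0+1$. Hence $\Pr[x\notin L_d]=O(\varepsilon^{\nu'})$ for $d=d_0$ and $d=d_0+1$.

In the real game, a point $x\in P_1\setminus L_{d+2}$ yields a point of $P_1\setminus L_d$ in $x+2S$. Descending to depth $d_0$ or $d_0+1$ and taking a union bound gives eq. (6.2). Descending instead to depth 0 or 1, and using Theorem 6.2(2), gives a further fact:
$$\text{if }x\in P_1\text{ and all errors in }x+dS\text{ lie in }P_0\cup Q_0,\text{ then }x\in L_d. \tag{6.3}$$

6.4. DEEP SEARCH GOES WRONG. The true labeling is overturned in two stages. First $Q_0$ replaces $P_0$, while $P_1$ is still judged correctly. Then $P_1$ is overturned as well.

THEOREM 6.3. *For the game of Table I, with the labeling $P$ and tree $G(m,n)$ of Theorem 6.2, there is an $\varepsilon_0>0$ such that the following hold whenever $0<\varepsilon<\varepsilon_0$.*

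(1) *Every correct move is judged to be losing with probability tending to 1 as $d\to\infty$.*

(2) *$D(x,d)\to0$ at every ordinary position $x$. The ordinary positions are critical and have density greater than $0.999$.*

PROOF. Let $s_*$ be the greatest length of a move. A position $x$ lies outside $L_d$ exactly when the player to move wins the $d$-move game scored by $e$.

*First stage.* Let $x\in P_0$ and $d\ge2(d_0+2)$. Consider targets $z\in x+N\mathbb Z^{14}$ with $|z-x|\le Nd/4$. Call $z$ a *trap* if the errors within distance $RN+(d_0+2)s_*$ of $z$ occur exactly at the points of
$$\{y\in(P_0\cup Q_0)\cap(z+N\mathbb Z^{14}):\ |y-z|\le RN\}.$$
There are at most $\nu$ such points. For small $\varepsilon$, a target is therefore a trap with probability at least $\varepsilon^\nu/2$. We can find a number of targets proportional to $d$ whose neighborhoods are disjoint. So the probability that no trap exists is at most $\exp(-\kappa d\varepsilon^\nu)$, for a constant $\kappa>0$.

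By eq. (6.2), except with probability $O(d^{29}\varepsilon^{\nu'})$, we also have
$$P_1\cap(x+(d-t)S)\subseteq L_t\qquad\text{for }d_0\le t\le d. \tag{6.4}$$

Suppose a trap exists and (6.4) holds. The attacker steers toward the trap. If the opponent always returns to $P_0$, the play stays in $x+N\mathbb Z^{14}$ and ends at one of the trap's errors. The attacker has truly lost there, so he is scored as the winner.

Otherwise the opponent at some point moves to an ordinary position. If that is the last move, the position is near the trap and is correctly scored as a win for the attacker. If not, the attacker moves to some $y\in P_1$, leaving $t$ moves to play. Then $y\in L_t$, by (6.4) if $t\ge d_0$, and by (6.3) and the definition of a trap if $t<d_0$. The attacker wins in every case, so
$$\Pr[x\in L_d]\le\exp(-\kappa d\varepsilon^\nu)+O(d^{29}\varepsilon^{\nu'}). \tag{6.5}$$

From now on, let $q_d$ refer to the set $Q_0$. A child of a point of $Q_0$ either lies in $P_0$, or is ordinary and has a child in $P_1$. By eqs. (6.2) and (6.5), $q_{d+1}$ is at most a constant times the right side of (6.5).

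Take $d=\lceil\varepsilon^{-\nu-1}\rceil$, and also the next integer. For both, $q_{d+1}=O(d^{-29})$ as $\varepsilon\to0$. Since $2k=28$, Theorem 6.1(1) applies to both parities once $\varepsilon$ is below some $\varepsilon_0$. Fix such an $\varepsilon$. Then
$$q_d\text{ tends to 0 faster than every power of }1/d. \tag{6.6}$$
Every $x\in P_0$ has a child in $Q_0$, so $\Pr[x\in L_d]\to0$ on $P_0$.

*Second stage.* Let $x\in P_1$, let $d$ be large, and put $R'=RN+2s_*$. By (6.6), we may fix $t_*$ such that
$$(2R'+1)^{14}\sum_{t\ge t_*}q_t\le1/2.$$
Now call a lattice point $z$ with $|z-x|\le Nd/4$ a trap if both of the following hold:

(i) Every position within $R'+t_*s_*$ of $z$ has the value of $e$ that, after $d$ moves, means a win for the attacker.

(ii) Every $y\in Q_0$ within $R'$ of $z$ lies in $L_t$ whenever $t_*\le t\le\sqrt d$ and $t\equiv d-1\pmod2$.

The probability of (i) is bounded below independently of $d$, and that of (ii) is at least $1/2$. Both events are preserved when evaluations are changed in the attacker's favor. Increasing events in a product of two-point probability spaces are nonnegatively correlated [6]. So $z$ is a trap with probability bounded away from zero.

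This event depends only on errors within $O(\sqrt d)$ of $z$. The number of independent targets thus tends to infinity, and a trap exists with probability tending to 1. By (6.6) and a union bound, with probability tending to 1 we also have
$$Q_0\cap(x+(d-t)S)\subseteq L_t\qquad\text{for }\sqrt d<t\le d. \tag{6.7}$$

Again the attacker steers toward a trap. If the opponent always returns to $P_1$, or first fails to do so when at most $t_*+1$ moves remain, the attacker wins by (i). If the opponent moves to an ordinary position earlier, the attacker moves into $Q_0$, leaving $t\ge t_*$ moves with $t\equiv d-1\pmod 2$. He then wins by (ii) or (6.7). Hence $\Pr[x\in L_d]\to0$ on $P_1$ as well, which proves (1).

At an ordinary position, with probability tending to 1, some child in $Q_0$ lies in $L_{d-1}$ and no child in $P$ does. The search then chooses an incorrect move. Ordinary positions lie outside $P$ and so are critical. Their density is $1-14/|H|\ge1-14/7^6>0.999$. □

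## 7. *Discussion and Conclusions*

7.1. SUMMARY OF RESULTS. For a fixed nonconstant symmetrically bounded error distribution and sufficiently many moves, one geometric property decides whether a subtraction game is pathological. If the hull of the moves has no center, the minimax values are almost certain to be tied at every depth beyond a fixed polynomial in $b$. If it has a center, the probability of a complete tie stays bounded away from 0 and 1. For accurate evaluation functions, an unbalanced game with tree $G(m,n)$ can have limiting decision quality 1, or limiting decision quality 0 at nearly all positions.

7.2. BACHET'S GAME. In Bachet's game the move set itself, and not merely its hull, satisfies $S=c-S$. Either player can then use up two moves by answering one move $s$ with $c-s$, so $e_{d+2}(x)=e_d(x+c)$ for $d\ge1$. Deeper search only repeats a shallow search at another position. This exact repetition is special, but by Theorem 5.3 the immunity to pathology needs only the symmetry of the hull.

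7.3. SHARED CHILDREN. The criterion is sensitive to a single move. For fixed errors and large $R$, the game with $S=\{1,\dots,R\}^2$ is not pathological. Deleting the move $(1,1)$ makes it pathological, and deleting $(R,R)$ as well restores the immunity. The fraction of children shared by two siblings is almost the same in all three games. Thus the amount of local sharing is not a reliable guide to what happens at great depth.

7.4. LIMITATIONS. The value of $b_0$ and the exponent 42 supplied by our proof are very large, and we have not tried to reduce them. Theorem 5.3 rules out the collapse of all moves to one value, but it does not assert that search in a balanced game beats guessing. In Theorem 6.3 the outcomes are prescribed by a periodic labeling, in the manner of the truncated trees of [8]. We do not know whether the same behavior can occur when the last player to move wins, or with only two heaps. Theorem 5.3 shows that it cannot occur with one.

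## *Glossary*

| Term | Meaning |
|---|---|
| $b$, $k$, $S$ | number of moves, number of heaps, and move set (Section 2.1) |
| balanced | having a centrally symmetric convex hull (Definition 3.1) |
| cluster | set built by merging interacting sets (Section 4) |
| $D(x,d)$ | probability of correct decision (Section 2.3) |
| defensible | defined in Section 6.1 |
| $e_d$ | depth $d$ minimax value for the player to move (eq. (2.2)) |
| $\eta$ | lower bound on the probability of each extreme value (Section 2.2) |
| $L_d$ | positions judged lost at depth $d$ (Section 6) |
| $P$ | positions truly lost for the player to move (Section 2.1) |
| $\Phi$ | two-move back-up operator on sets (eq. (3.1)) |
| $T(x,d)$ | probability that all moves are tied (Section 2.3) |
| $V(j)$ | number of positions reachable in exactly $j$ moves (eq. (2.1)) |
| $Y_t$, $p_t$ | positions with exceptional values, and the supremum of the probability that a position is one (Section 3.2) |
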